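# Beyond Sensitivity for Private Range Queries: Error Quasi-Polynomial in the Optimum in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—The noise for a batch of range counting queries is commonly calibrated to its sensitivity, which is NP-hard to compute and can be exponentially larger than the error that differential privacy (DP) requires. On large databases, the required error is a factorization norm $\gamma$, up to logarithmic factors. The mechanism that attains it solves a semidefinite program over the whole data domain. For $m$ arbitrary range queries on a product domain with $d$ attributes, we avoid this program and obtain error quasi-polynomial in $\gamma$ and the logarithms of the input parameters. Under $\varepsilon$-DP, this takes time polynomial in the input size and the number of maximal cliques of the query overlap graph. It can also be done in time $m^{O(\log d\log\gamma)}$, up to polynomial factors, for every batch. Under $(\varepsilon,\delta)$-DP, it takes polynomial time for every batch, at the price of an additional, arbitrarily small constant relative error. None of the mechanisms is told $\gamma$ or the sensitivity. The bounds are useful when $\gamma$ is sufficiently subpolynomial in $m$.

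**Index Terms**—Differential privacy, range queries, clique problems, matrix mechanism, factorization norm.

## 1 Introduction

Suppose that an analyst, Bob, submits $m$ range counting queries to a private table with $d$ attributes. The standard response adds independent noise proportional to the sensitivity of the batch. Computing the sensitivity is NP-hard [2]. Inan, Gursoy and Saygin [1] bound it through the cliques of the *overlap graph*, in which two queries are adjacent if their ranges meet. Their aim is to spare Bob unnecessary noise at an affordable computational cost.

Even the exact sensitivity can be far from that aim. A batch of $m$ strictly nested intervals has sensitivity about $m$, yet correlated noise answers it with polylogarithmic error. The appropriate measure is the norm $\gamma_2(W)$ of the matrix $W$ that lists which records satisfy which queries. For small constant $\varepsilon,\delta$ and large databases, it equals the least worst-case error of any $(\varepsilon,\delta)$-DP mechanism, up to factors polylogarithmic in $m$ and an additive constant [4], [5].

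However, $W$ can have exponentially many distinct columns, even when the overlap graph is complete. To our knowledge, scalable mechanisms have been compared with the optimum only for batches of a special form, such as low-dimensional ranges or marginals. We ask whether an *arbitrary* batch that admits small error can also be answered efficiently with small error.

### 1.1 Overview and contributions

Write $q(D)$ for the true answer to query $q$ on a database $D$ of $n$ records.

**Theorem 1.** Let $Q$ be a batch of $m\ge2$ range counting queries on a product of $d$ finite ordered domains, and let $\gamma=\max\{2,\gamma_2(W)\}$. Let $\varepsilon,\delta,\alpha,\beta\in(0,1)$, and put
$$L=\log\frac{2md}{\beta},\qquad \Lambda=\frac{\gamma}{\alpha}\log\frac{2mnd}{\beta\delta}.$$
There are three mechanisms, none of which receives $\gamma$, with the privacy guarantees below. On every database, with probability at least $1-\beta$, each meets its time bound and meets its error bound on all queries.

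| | Privacy | Time | Error on query $q$ |
|---|---|---|---|
| (a) | $\varepsilon$-DP | $\mathrm{poly}\cdot(\text{number of maximal cliques})^{O(1)}$ | $2^{O(\log^2\gamma)}L^{O(1)}/\varepsilon$ |
| (b) | $\varepsilon$-DP | $\mathrm{poly}\cdot m^{O(\log(2d)\log\gamma)}$ | $2^{O(\log^7(\gamma L))}/\varepsilon$ |
| (c) | $(\varepsilon,\delta)$-DP | $\mathrm{poly}$ | $\alpha\,q(D)+2^{O(\log^5\Lambda)}/\varepsilon$ |

Here $\mathrm{poly}$ is a fixed polynomial in $m,n,d,\log(1/\beta)$, and time is measured in real arithmetic.

The error bounds do not involve the sensitivity, and $d$ enters them only through $\log d$. For example, let $\gamma$ be polylogarithmic in $m$, let $\alpha,\varepsilon$ be constant, and let $n,d,1/\beta,1/\delta$ be polynomial in $m$. Then the additive term in (c) is $2^{(\log\log m)^{O(1)}}$, while the sensitivity may be as large as $m$.

Part (a) uses the same clique enumeration as the tightest algorithm of [1]. It runs in polynomial time whenever all ranges share a point. This covers arbitrary lists of itemset counts and of conjunctions of predicates $A_i\ge x$.

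The proof has three ingredients:

- A list of cliques determines one noise covariance that hides every record whose queries are covered by a few listed cliques (Sec. 4).
- Every clique is covered by a few cliques, each determined by $O(\log(2d)\log\gamma)$ queries (Sec. 5.2).
- Cliques that cover most of each answer can be found privately from the data in polynomial time (Sec. 5.3).

Sec. 2 fixes the model, and Sec. 3 derives the combinatorial consequences of small $\gamma$. Sec. 4 constructs the noise. Sec. 5 chooses the cliques, proves Th. 1 and discusses its limitations. Sec. 6 reviews related work, and Sec. 7 concludes.

## 2 Preliminaries

### 2.1 Schema and queries

Attributes $A_1,\dots,A_d$ have finite ordered domains. Every point of their product $\Omega$ is a possible record. A query $q$ counts the records in a nonempty box $R_q=\prod_i[l_{q,i},u_{q,i}]$. The $2d$ predicates $A_i\ge l_{q,i}$ and $A_i\le u_{q,i}$ are its *faces*. A query *implies* a face if every point of its range satisfies that face.

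As in [1], [2], let $popSet(r)=\{q\in Q:r\in R_q\}$. The columns of $W\in\{0,1\}^{Q\times\Omega}$ are the indicators of these sets. We write $\log$ for $\log_2$.

### 2.2 Differential privacy

Two databases of public size $n$ are neighbors if they differ in one record. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if
$$\Pr[\mathcal A(D)\in S]\le e^\varepsilon\Pr[\mathcal A(D')\in S]+\delta$$
for all neighbors $D,D'$ and events $S$. The case $\delta=0$ is $\varepsilon$-DP. Both parameters add under adaptive composition.

### 2.3 Cliques

A *clique* is a set of queries whose ranges meet pairwise. By Helly's property for boxes, these ranges have a common point [1, Th. 4], found by taking the largest lower endpoint in each attribute. Every popularity set is a clique. The maximal cliques can be listed in time polynomial in $m$ and their number [6].

### 2.4 Factorization norm and VC dimension

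For a matrix $M$, $\gamma_2(M)$ is the least $g$ such that $M_{ij}=\langle a_i,b_j\rangle$ with all $\|a_i\|\le1$ and $\|b_j\|\le g$. For an explicit matrix, semidefinite programming finds a factorization within a factor of two in polynomial time. We use the following standard facts; see [7].

- Deleting or repeating rows and columns does not increase $\gamma_2$. Also, $\gamma_2(W)\le\sqrt m$.
- Entrywise products satisfy $\gamma_2(M\circ M')\le\gamma_2(M)\gamma_2(M')$.
- The sum $\|M\|_*$ of the singular values of an $a\times b$ matrix is at most $\gamma_2(M)\sqrt{ab}$.
- A matrix $\mathbf 1[i\le t_j]$ with at most $m$ rows has $\gamma_2\le1+\log m$, by decomposition into dyadic intervals.

The *VC dimension* of $Q$ is the largest number of points on which the ranges realize all membership patterns. Suppose it is at most an integer $\kappa\ge1$.

- **Sauer's lemma.** The ranges realize at most $(u+1)^\kappa$ patterns on $u$ points, and at most $(eu/\kappa)^\kappa$ if $u\ge\kappa$.
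- **Haussler's bound [8].** For any probability measure on $\Omega$ and $0<\theta\le1$, a family of ranges whose pairwise symmetric differences have measure greater than $\theta$ has size at most $e(\kappa+1)(2e/\theta)^\kappa\le(30/\theta)^\kappa$.

Until Sec. 5.4, the algorithms receive a number $\gamma\in[2,2m]$. Their privacy will hold for every such number. All structural and accuracy statements assume $\gamma\ge\gamma_2(W)$. Set
$$v=\lceil8\gamma^2\rceil,\qquad\kappa=\lceil14\log\gamma\rceil.$$

## 3 Analysis of Popularity Sets

### 3.1 Consequences of a small norm

Suppose that records realize all $2^s$ patterns on some $s$ queries. The corresponding $s\times2^s$ submatrix $M$ satisfies $MM^T\succeq2^sI/4$. Hence $\|M\|_*\ge s2^{s/2}/2$, which gives
$$s\le4\gamma^2.\tag{1}$$

**Definition 1 (Irredundant clique).** A clique is *irredundant* if each member has a *private* face, that is, a face implied by no other member.

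**Theorem 2.** An irredundant clique has at most $v$ members.

*Proof:* Assume that it has at least two members, and let $p$ be a common point. By symmetry, at least half of the members have a private lower face. These faces concern distinct attributes, since one of any two lower bounds on an attribute implies the other.

If $q$ has private face $A_i\ge l$, replace $p_i$ by the predecessor of $l$. The point leaves $R_q$ and stays in every other range of the clique. These replacements can be combined freely, so Eq. 1 applies to at least half of the members. □

Given any clique, take a minimal subfamily that implies all faces implied by its members. This subfamily is irredundant, and its ranges have the same intersection. We call it a *basis*. In particular, a nonempty $popSet(r)$ consists exactly of the queries whose ranges contain the intersection of some $v$ or fewer ranges.

**Theorem 3.** The VC dimension of $Q$ is at most $\kappa$.

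*Proof:* Suppose that $r_0,\dots,r_s$ are shattered. For $I\subseteq[s]$, choose $q_I$ containing exactly $r_0$ and the $r_i$ with $i\in I$. For $U\subseteq[s]$, let $U^-$ and $U^+$ be the coordinatewise minimum and maximum of $\{r_0\}\cup\{r_i:i\in U\}$. A box contains a set of points exactly when it contains these two corners. Thus
$$\mathbf 1[U\subseteq I]=W(q_I,U^-)\,W(q_I,U^+).$$
The matrix on the left therefore has $\gamma_2\le\gamma^2$. It is the $s$-th Kronecker power of a $2\times2$ matrix whose singular values sum to $\sqrt5$. Hence $(\sqrt5/2)^s\le\gamma^2$, and $s+1\le14\log\gamma$. □

Let $p[i\leftarrow x]$ denote $p$ with its $i$-th coordinate replaced by $x$.

**Theorem 4.** For all $p,r\in\Omega$, there is $S\subseteq[d]$ with $|S|\le4\gamma^2$ and
$$popSet(p)\cap popSet(r)=popSet(p)\cap\bigcap_{i\in S}popSet(p[i\leftarrow r_i]).$$

*Proof:* The identity holds for $S=[d]$. Take a minimal $S$ for which it holds. For each $i\in S$, some $q_i\in popSet(p)$ rejects the value $r_i$ and accepts $r_j$ for all other $j\in S$. Copying subsets of these coordinates from $r$ into $p$ realizes all patterns on the $q_i$. Apply Eq. 1. □

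### 3.2 Short inclusion–exclusion formulas

We next replace long intersections by short ones. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

**Theorem 5.** Let $f_1,\dots,f_u:Q\to\{0,1\}$, and let $h\ge1$ be an integer. Suppose that any $4h$ products of nonempty subfamilies jointly take at most $2^h$ patterns on $Q$. Then $\prod_i f_i$ is a linear combination, of weight $(2u)^{O(h)}$, of products of fewer than $4h$ of the $f_i$.

*Proof:* If $u<4h$, there is nothing to prove. Otherwise, split the factors as evenly as possible into $4h$ groups, with products $g_1,\dots,g_{4h}$.

Choose a random set $T$ of $2h$ groups. For a pattern with more than $h$ zeros, $T$ misses all those zeros with probability at most $2^{-h-1}$. Some $T$ therefore meets the zeros of every such pattern that occurs. On $Q$, we then have
$$\prod_{j=1}^{4h}g_j=\Big(\prod_{j\in T}g_j\Big)\sum_{|I|\le h}(-1)^{|I|}\prod_{j\in I}(1-g_j).\tag{2}$$
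Indeed, both sides vanish on patterns with more than $h$ zeros. On the other patterns, the sum is the complete inclusion–exclusion formula.

Expanding Eq. 2 gives at most $3^{4h}$ signed products. Each omits at least $h$ groups, and hence at least $u/8$ factors. The hypothesis passes to subfamilies, so we can repeat the reduction. It ends after $O(\log 2u)$ levels. □

## 4 Noise Design from a List of Cliques

We represent cliques by a public nonempty list $P\subseteq\Omega$ of points, called *anchors*.

### 4.1 Covariance generation

Let $M$ consist of the distinct columns of $W$ at points that differ from an anchor in at most one attribute. There are at most $|P|d(2m+1)$ such columns. Compute a factorization $M(q,c)=\langle a_q,b_c\rangle$ within a factor of two of optimal, with $\|a_q\|\le1$. Then $\|b_c\|\le2\gamma$. Define
$$\Sigma(q,q')=\mathbf 1[q=q']+\frac1{2-\langle a_q,a_{q'}\rangle},\qquad\|z\|_\Sigma=\sqrt{z^T\Sigma^{-1}z}.\tag{3}$$
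The matrix $\Sigma$ is the Gram matrix of the vectors
$$\phi_q=e_q\oplus\bigoplus_{t\ge0}2^{-(t+1)/2}a_q^{\otimes t}.$$
It is therefore positive definite, with diagonal entries at most $2$.

**Theorem 6.** Let $r\in\Omega$ and $p_1,\dots,p_\sigma\in P$. The indicator $z$ of $popSet(r)\cap\bigcup_j popSet(p_j)$ satisfies $\|z\|_\Sigma\le\tau_\sigma$, where, for an absolute constant $c$,
$$\tau_1=2^{c\log^2\gamma},\qquad\tau_\sigma=2^{c\log\gamma\,\log^2(\sigma\gamma)}\quad(\sigma\ge2).$$

*Proof:* A vector of the form $q\mapsto\langle\phi_q,y\rangle$ has $\Sigma$-norm at most $\|y\|$. Taking $y=2^{(t+1)/2}b_{c_1}\otimes\dots\otimes b_{c_t}$ shows that an entrywise product of $t$ columns of $M$ has norm at most
$$2(3\gamma)^t.\tag{4}$$

Let $\sigma=1$. By Th. 4, $z$ is a product of $u\le4\gamma^2+1$ columns of $M$. Any nonempty product of columns of $W$ is determined by membership of two corner points. Hence $4h$ such products take at most $(8eh/\kappa)^\kappa$ patterns. For $h=8\kappa$, this is at most $2^h$. Th. 5 and Eq. 4 give $\|z\|_\Sigma\le\gamma^{O(\kappa)}$.

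For general $\sigma$, Th. 4 shows that $z$ is a Boolean function of $u\le\sigma(4\gamma^2+1)$ columns of $M$. These columns take at most $(u+1)^\kappa$ patterns on $Q$. Thus $z$ is a sum of at most that many pattern indicators, each a product of $u$ columns or complements of columns.

Th. 5 applies to each indicator with $h=\lceil\kappa\log(u+1)\rceil$. Expanding the remaining complements costs a factor of at most $2^{4h}$. Therefore
$$\|z\|_\Sigma\le(u+1)^\kappa(2u)^{O(h)}\,2^{4h}\cdot2(3\gamma)^{4h},$$
which has the stated form. □

### 4.2 Query answering

Suppose that each record $r$ has a set $list(r)\subseteq P$, determined by $r$ and public information. It is meant to contribute
$$z_r=\text{the indicator of }\ popSet(r)\cap\bigcup_{p\in list(r)}popSet(p).$$
Let $\sigma$ be the permitted list size.

To obtain pure DP, we index the possible contributions. For every $v$-tuple of queries and every $\min\{\sigma,|P|\}$-tuple of anchors, take the indicator of the queries whose ranges contain both the intersection of the first tuple and some anchor of the second. Call these vectors $z^{(1)},\dots,z^{(N)}$. Then $N\ge2$ and
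$$\log N\le v\log m+\sigma\log|P|.$$

**Algorithm 1** RELEASE$(D,P,\sigma,list)$

1. Compute $\Sigma$ by Eq. 3.
2. For each $r\in D$, compute $z_r$ and, by a fixed rule, a basis of $popSet(r)$. Discard $r$ if the basis has more than $v$ members, if $|list(r)|>\sigma$, or if $\|z_r\|_\Sigma>\tau_\sigma$.
3. Draw $g\sim\mathcal N(0,\Sigma)$. Independently for each $i\le N$, let $t_i$ be standard Laplace with probability $1/N$, and zero otherwise.
4. Set $\zeta=g+\sum_i t_i z^{(i)}/\|z^{(i)}\|_\Sigma$, omitting zero vectors.
5. Return the sum of the retained $z_r$, plus $s\zeta$. Here $s=c'\tau_\sigma\sqrt{\ln N}/\varepsilon$ for a sufficiently large absolute constant $c'$.

**Theorem 7.** Alg. 1 is $\varepsilon$-DP for every supplied $\gamma$. Suppose that $\gamma\ge\gamma_2(W)$ and all lists have size at most $\sigma$. Then, with probability $1-\beta$, every output coordinate differs from that of $\sum_{r\in D}z_r$ by
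$$O\big(\tau_\sigma\sqrt{\log N}\,\log(2m/\beta)/\varepsilon\big).$$

*Proof:* For privacy, change coordinates so that $\Sigma=I$. Fix a nonzero $z^{(i)}$, and condition on all $t_j$ with $j\ne i$. Along any line parallel to $z^{(i)}$, the density of $\zeta$ is proportional to a translate of
$$f=(1-1/N)\varphi+\psi/N.$$
Here $\varphi$ is the standard normal density, and $\psi$ is its convolution with the standard Laplace density. We have $|\psi'|\le\psi$, and Jensen's inequality gives $\psi(t)\ge e^{-|t|}/5$. Consequently,
$$|(\ln f)'(t)|\le1+|t|\min\{1,\,2Ne^{|t|-t^2/2}\}=O(\sqrt{\ln N}).$$

A shift of length at most $\tau_\sigma/s$ along $z^{(i)}$ thus changes the conditional density by a factor of at most $e^{\varepsilon/2}$. The same holds after averaging over the other $t_j$. Step 2 ensures that every nonzero retained contribution is some $z^{(i)}$ of norm at most $\tau_\sigma$. Replacing a record causes at most two such shifts, which proves privacy.

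Under the accuracy assumptions, Th. 2 and Th. 6 show that no record is discarded. A vector of unit $\Sigma$-norm has coordinates of magnitude at most $\sqrt2$. Moreover,
$$\mathbb E\exp\Big(\tfrac12\sum_i|t_i|\Big)=(1+1/N)^N\le e.$$
Markov's inequality and Gaussian tail bounds give $\|\zeta\|_\infty=O(\log(2m/\beta))$ with probability $1-\beta$. □

Step 3 need not visit all $N$ indices. We draw the number of nonzero $t_i$ from a binomial distribution, and then draw that many distinct indices. This number is $O(\log(2/\beta))$ with probability $1-\beta$. The running time is then $\mathrm{poly}\cdot|P|^{O(1)}$.

## 5 Choosing Cliques in the Overlap Graph

### 5.1 Using the maximal cliques

Enumerate the maximal cliques, and put one common point of each into $P$. Each record selects an anchor whose clique contains its popularity set. Then $\sigma=1$, and $\sum_r z_r$ is the vector of true answers.

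Every maximal clique is a popularity set, so Th. 2 gives $|P|\le m^v$. Th. 7 now proves Th. 1(a) when $\gamma$ is supplied.

### 5.2 Using only small cliques

A basis determines a clique exactly, but may have about $\gamma^2$ members. Far fewer queries determine a substantial part of it.

**Theorem 8.** There are $t=O(\log(2d)\log\gamma)$ and $K_*=2^{O(\log^3\gamma)}$ with the following property. Every nonempty clique $C$ has a subset $J$ with $|J|\le t$ such that at least $|C|/K_*$ of its ranges contain $\bigcap_{q\in J}R_q$.

*Proof:* For $S\subseteq C$ and a set $F$ of faces, let $w(S,F)$ be the largest size of an irredundant subset of $S$ with private faces outside $F$. Th. 2 gives $w(C,\emptyset)\le v$. If $w(S,F)=0$, then all faces of the queries in $S$ belong to $F$.

*The reduction.* Suppose that $w=w(S,F)\ge1$. Form $F'$ by adding to $F$ every face implied by at least $|S|/16$ members of $S$. Put $\theta=1/(8v)$ and $K_0=(60/\theta)^\kappa$. We claim that some $S'\subseteq S$ satisfies
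$$|S'|\ge|S|/(2K_0),\qquad w(S',F')\le2w/3.\tag{5}$$

Assume otherwise, and put $s=\lfloor2w/3\rfloor+1\le v$. A *configuration* is an irredundant $s$-subset of $S$, together with a choice of private faces outside $F'$. By assumption, every subset of $S$ of size at least $|S|/(2K_0)$ contains a configuration.

Let $\Pi$ be the set of distributions on configurations for which a uniform member of a random configuration equals any fixed query with probability at most $2/|S|$. This set is compact and convex. For $\pi\in\Pi$, let $\mu(\pi)$ be the distribution of that member's private face.

For a distribution $\mu$ on the faces of $S$ outside $F'$, define
$$\mathrm{dist}_\mu(q,q')=\Pr_{f\sim\mu}[\text{exactly one of }q,q'\text{ implies }f].$$
Let $\mathrm{cost}(\pi,\mu)$ be the expected distance between two independent uniform members of a configuration drawn from $\pi$. It is bilinear in $(\pi,\mu)$.

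For every $\mu$, some $\pi\in\Pi$ has cost at most $\theta$. To see this, fix a common point $p$ of $C$. Each face $f$ in question is violated somewhere, since $f\notin F'$. Move the relevant coordinate of $p$ to the nearest value violating $f$. A member of $C$ implies $f$ exactly when it excludes the resulting point. Haussler's bound therefore applies to $\mathrm{dist}_\mu$ and partitions $S$ into at most $K_0$ classes of diameter at most $\theta$.

Remove disjoint configurations from each class for as long as possible. Fewer than $|S|/2$ queries remain. The uniform distribution on the removed configurations is the required $\pi$.

It follows that the map
$$\pi\mapsto\{\pi'\in\Pi:\mathrm{cost}(\pi',\mu(\pi))\le\theta\}$$
has nonempty convex values and a closed graph. Kakutani's fixed-point theorem gives $\pi\in\Pi$ with $\mathrm{cost}(\pi,\mu(\pi))\le\theta$.

Draw configurations $I,I'$ independently from $\pi$. Let $f$ be the private face of a uniform member of $I$, and let $q'$ be a uniform member of $I'$. Since $f\notin F'$, the query $q'$ implies $f$ with probability at most $1/8$. Some member of $I'$ disagrees with $q'$ about $f$ with probability at most $s\theta\le1/8$. Thus $f$ is implied by a member of $I'$ with probability at most $1/4$.

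Delete from each configuration the queries whose private faces are implied by a member of the other. This deletes all common queries. The union of the survivors is irredundant, with private faces outside $F$. Its expected size is at least $3s/2>w$. This contradiction proves Eq. 5.

*Iteration.* Starting from $(C,\emptyset)$, the reduction reaches $w=0$ after $k=O(\log\gamma)$ steps. It produces sets $S_0\supseteq\dots\supseteq S_k$ with $|S_k|\ge|C|/(2K_0)^k$. Every face of a query in $S_k$ is implied by at least a $1/16$ fraction of some earlier $S_i$.

Form $J$ by sampling $\lceil16\ln(4d)\rceil$ queries independently from each earlier $S_i$. Each such face is implied by no sampled query with probability at most $1/(4d)$. Hence each range in $S_k$ contains the intersection of $J$ with probability at least $1/2$. Some $J$ therefore works with $K_*=2(2K_0)^k$. □

Let $P$ contain one common point of every clique with at most $t$ members. Each record builds its list greedily, always choosing the anchor that covers the most remaining queries of its popularity set. The remaining queries form a clique. By Th. 8, all are covered within $\sigma=\lceil K_*\ln m\rceil+1$ steps.

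We have $|P|\le m^{O(t)}$ and $\log\sigma=O(\log^3\gamma+\log L)$. Th. 7 proves Th. 1(b) when $\gamma$ is supplied.

### 5.3 Finding cliques from the data

Two ranges that each contain a majority of a set of records must intersect. Majorities therefore reveal cliques without a clique search. We access the data only through noisy tests.

**Definition 2 (Test).** A test consists of a function $f:\Omega\to[-1,1]$ and a threshold $x$, both determined by earlier outcomes. It answers yes with probability $e^z/(1+e^z)$, where $z=\varepsilon_0\big(\sum_{r\in D}f(r)-x\big)$. It *involves* $r$ if $f(r)\ne0$.

The next statement is a form of the individual charging principle of [9], [10]. We include a short proof.

**Theorem 9.** Suppose that, on every possible sequence of outcomes, each $r\in\Omega$ is involved in at most $Y$ tests that answer yes. If
$$\varepsilon_0=\frac{\varepsilon}{20\,(Y+\ln(1/\delta))},$$
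then the sequence of outcomes is $(\varepsilon,\delta)$-DP.

*Proof:* Only tests involving one of the two exchanged records affect the likelihood ratio. At most $2Y$ of them answer yes. Let $p_i$ be their conditional probabilities of yes under $D$.

Exchanging the record changes $z$ by at most $2\varepsilon_0\le1$. A yes contributes at most $2\varepsilon_0$ to the log likelihood ratio. A no contributes at most
$$\ln\big(1+p_i(e^{2\varepsilon_0}-1)\big)\le4\varepsilon_0p_i.$$
The process $\exp\sum_i(p_i/2-\mathbf 1[\text{yes}_i])$ is a supermartingale. With probability $1-\delta$, we therefore have $\sum_i p_i\le4Y+2\ln(1/\delta)$. The log likelihood ratio is then at most $\varepsilon$. □

Set the parameters
$$\rho=\lfloor\log n\rfloor+1,\qquad a=\alpha/\rho,\qquad\gamma'=\gamma(1+\log m),$$
$$b=\lceil64\rho\gamma'^2/a^4\rceil,\qquad\theta=1/(2b),\qquad K=\lceil(360/\theta)^\kappa\rceil,$$
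$$y=\lceil v\ln(2dm)\rceil+2,\qquad Y=\rho b\big(1+(K+1)(y+1)\big).$$
Take $\varepsilon_0$ from Th. 9, and put $\xi=\ln(3\rho m^3/\beta)/\varepsilon_0$.

In CENTER below, the *gain* of a query is the number of faces of $Q$ that it implies and that no member of $A$ implies. Sets of records are counted with multiplicity.

**Algorithm 2** Private discovery of anchors

```
function CENTER(X)
    A ← ∅; mark all queries untested
    while |A| < y and some untested query has positive gain do
        q ← an untested query of largest gain; mark q tested
        if TEST(|X ∩ R_q| − (2/3)|X| ≥ 0) then add q to A
    return a common point of A (a fixed point if there is none)

function EXPAND(X)
    O ← empty sequence
    for each q ∈ Q, as long as |O| ≤ K, do
        if R_q contains no point of O then
            if TEST(|X ∩ R_q| − θ|X| ≥ 0) then
                append CENTER(X ∩ R_q) to O
    return O

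function DISCOVER(D)
    P ← {a fixed point}; mark all records live
    repeat ρ times
        empty the list and zero the counter of each live record
        for each q ∈ Q do
            X ← live records in R_q with counter < b
            H ← records of X whose list has no point in R_q
            if TEST(|H| − a|X| ≥ 15ξ/θ) then     // q is a pivot
                O ← EXPAND(X); add O to P
                for each r ∈ X: add O to list(r), increment its counter
        retire each live record with counter < b, keeping its list
    return P
```

*Proof of privacy:* The state of a record is a function of its value and the earlier outcomes. Every test therefore has the form in Def. 2. In each of the $\rho$ phases, a record belongs to the set $X$ of at most $b$ pivots. Each pivot causes at most $1+(K+1)(y+1)$ yes answers, involving only records of its $X$. Th. 9 applies. The list $P$ and the rule $r\mapsto list(r)$ are functions of the outcomes. □

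There are at most $3\rho m^3$ tests, and $|P|\le\rho m^2+1$. The running time is thus polynomial. With probability $1-\beta$, every test whose statistic is more than $\xi$ from its threshold answers correctly. We assume this event in the next three theorems.

**Theorem 10.** If $|X|>6\xi$, then CENTER$(X)$ lies in every query range that contains at least $5|X|/6$ records of $X$.

*Proof:* Every accepted query contains more than half of $X$. The final set $A$ is therefore a clique, and has a basis of at most $v$ queries.

Each accepted query has gain at least that of every basis member at that time. It therefore covers at least a $1/v$ fraction of the still uncovered faces that the final $A$ implies. There are at most $2dm$ faces, so $|A|\le v\ln(2dm)+1<y$. The size cap is never reached.

A query containing $5|X|/6$ records is accepted if it is tested. If it is never tested, its final gain is zero, so members of $A$ imply all its faces. In both cases it contains the returned point. □

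**Theorem 11.** If $\theta|X|\ge14\xi$, every query range that contains at least $2\theta|X|$ records of $X$ contains a point of EXPAND$(X)$.

*Proof:* A query $q$ that passes the test contains at least $\theta|X|/2>6\xi$ records. Th. 10 applies to its center, and $R_q$ contains that center.

A later query that passes excludes this center. It must therefore miss more than a sixth of $X\cap R_q$. Under the uniform measure on $X$, the passing queries are thus pairwise more than $\theta/12$ apart. By Haussler's bound there are at most $K$ of them, so the scan finishes. A query with $2\theta|X|$ records is either covered when reached or passes its test. □

**Theorem 12.** For every $q$, at most $\alpha\,q(D)+16\rho\xi/\theta$ records of $D\cap R_q$ end with a list that has no point in $R_q$.

*Proof:* We first show that each phase retires at least half of its $n'$ live records. Every pivot satisfies $|H|\ge a|X|$ and $\theta|X|\ge14\xi$.

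Divide the pivots of the phase into $\rho$ classes according to $E\le|X|<2E$, where $E$ is a power of two. Fix a class with $k\ge1$ pivots $q_1,\dots,q_k$, in scan order, and sets $X_i,H_i$. Let $\mathbf X$ and $\mathbf H$ be the $k\times n'$ incidence matrices of these sets. A record's counter stays below $b$ for an initial part of the scan. Hence $\mathbf X$ is the entrywise product of columns of $W$ with a threshold matrix, and $\gamma_2(\mathbf X)\le\gamma'$.

For $i<j$, we have $|H_i\cap H_j|\le4\theta E$. This is immediate if $|X_i\cap R_{q_j}|<2\theta|X_i|$. Otherwise, Th. 11 gives every record of $X_i$ an anchor in $R_{q_j}$, and the intersection is empty. Each record belongs to at most $b$ of the $H_i$. Therefore
$$\operatorname{tr}\big((\mathbf H\mathbf H^T)^2\big)=\sum_{i,j}|H_i\cap H_j|^2\le4kE^2+4\theta E\cdot2kEb=8kE^2.\tag{6}$$

The singular values $s_i$ of $\mathbf X$ satisfy $(\sum s_i^{4/3})^3\le(\sum s_i)^2\sum s_i^2$. Hölder's inequality for Schatten norms, with exponents $4$ and $4/3$, now gives
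$$(akE)^4\le\langle\mathbf H,\mathbf X\rangle^4\le\operatorname{tr}\big((\mathbf H\mathbf H^T)^2\big)\,\|\mathbf X\|_*^2\,\|\mathbf X\|_F^2\le8kE^2\cdot\gamma'^2kn'\cdot2kE.\tag{7}$$
Thus $kE\le16\gamma'^2n'/a^4$. Over all classes, the counters sum to at most $32\rho\gamma'^2n'/a^4\le bn'/2$. At most half of the records reach $b$. Since $2^\rho>n$, every record eventually retires.

Now fix $q$ and a phase. Consider a record of $R_q$ that retires in this phase with no anchor in $R_q$. It belonged to $H$ when $q$ was scanned. Th. 11 shows that $q$ was not a pivot. The test therefore answered no, and $|H|\le a\,q(D)+16\xi/\theta$. Summing over the phases proves the claim. □

Run Alg. 2 and then Alg. 1 with $\sigma=b(K+1)$, giving each half of $\varepsilon$ and $\beta$. Here $\log\sigma=O(\log\gamma\log\Lambda)$ and $16\rho\xi/\theta\le2^{O(\log^2\Lambda)}/\varepsilon$. Th. 12 bounds the bias. Th. 7 bounds the noise by $2^{O(\log^3\gamma\log^2\Lambda)}/\varepsilon$. This proves Th. 1(c) when $\gamma$ is supplied.

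### 5.4 Removing the knowledge of $\gamma$

Let $k=\lceil\log m\rceil$, and try the guesses $g=2,4,\dots,2^k$ in order. Run the chosen mechanism with parameters $\varepsilon/(2k)$, $\beta/(4k)$ and, in case (c), $\delta/k$. Let $\mathrm{err}(g)$ be the explicit additive bound proved above for this run.

After a run with answers $\hat q$, compute
$$\max_q\big(|\hat q-q(D)|-\alpha\,q(D)\big),$$
taking $\alpha=0$ in cases (a) and (b). This statistic has sensitivity at most $2$. Add Laplace noise of scale $4k/\varepsilon$, and put $x=(4k/\varepsilon)\ln(2k/\beta)$. Return the first run whose noisy statistic is at most $\mathrm{err}(g)+x$, or the last run if none qualifies.

Every run is private whether or not its guess is valid, so composition gives the stated privacy. With probability $1-\beta$, all test noises have magnitude at most $x$, all runs meet their time bounds, and the first run with $g\ge\gamma$ is accurate. The search then stops at some $g<2\gamma$, with additive error at most $\mathrm{err}(g)+2x$. The extra logarithmic factors are absorbed by the stated bounds. This completes the proof of Th. 1. □

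### 5.5 Limitations

We do not obtain polynomial time and purely additive error simultaneously for all batches. The obstacle is Eq. 7, which requires the uncovered records to form a noticeable fraction of each pivot's range.

The dependence on $\gamma$ is quasi-polynomial. With the other parameters as in Sec. 1.1, the additive errors in (a), (b) and (c) are $m^{o(1)}$ when $\log\gamma$ is $o(\log^{1/2}m)$, $o(\log^{1/7}m)$ and $o(\log^{1/5}m)$, respectively. The bounds give no improvement when $\gamma=m^{\Omega(1)}$.

For comparison, one can enumerate all popularity sets on the grid of query endpoints, or enumerate all bases using Th. 2. This takes time $m^{O(\min\{d,\gamma^2\})}$, up to polynomial factors. Th. 1 lowers that exponent to $O(\log(2d)\log\gamma)$ in (b), and to a constant in (c).

The results concern COUNT queries on a full product domain. If integrity constraints exclude some records, $\gamma$ must still be measured on the full domain. We have not optimized the constants or implemented the mechanisms.

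## 6 Related Work

**Sensitivity analysis.** Xiao and Tao [2] introduced popularity sets and proved that sensitivity is NP-hard. Inan, Gursoy and Saygin [1] developed the overlap graph and its clique bounds. Smith et al. [11] study maximum overlap for general predicate queries. These works determine the scale of independent noise, whereas we use cliques to determine correlations.

**Workload-adaptive mechanisms.** The matrix mechanism is due to Li et al. [3], and its near-optimality is established in [4], [5]. Those results take the domain explicitly. HDMM [12] scales by restricting the strategies it searches. ResidualPlanner [13], weighted Fourier factorizations [14] and QuerySmasher [15] exploit marginal or product structure. To our knowledge, none has a polynomial-time guarantee relative to $\gamma_2$ for arbitrary lists of ranges that each constrain many attributes. For unrestricted counting queries, Ullman [16] proves cryptographic limits on efficient mechanisms.

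**Relative error.** PREM [17] obtains relative error with a polylogarithmic additive term for arbitrary counting queries. Its additive term does not depend on $\gamma$, but it maintains a histogram over the whole domain. It also uses individual charging and phases that settle a constant fraction of the records. Th. 1(c) trades a larger additive term for time polynomial in $d$.

**Origins of the tools.** Th. 2 parallels the bound on spanning sets of intersection-closed classes [18]. Th. 3 uses the exponential growth of $\gamma_2$ for subcubes [7]. Goaoc et al. [19] proved that inclusion–exclusion has quasi-polynomial size when the Venn diagram is small. Th. 5 is a variant whose proof follows the random-subset idea behind probabilistic polynomials for OR [20].

The rational kernel in Eq. 3 appears in learning theory [21]. Eq. 7 is related to the trace bound of Chazelle and Lvov [22]. Packings were used for private range counting in [23]. Efficient pure-DP mechanisms with a square-root logarithmic dependence on an explicit domain appear in [24].

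## 7 Conclusion

Cliques of the overlap graph suffice to design noise whose error is quasi-polynomial in the optimum and in logarithmic factors, for any batch of range counting queries on a product domain. Suitable cliques can be obtained by maximal clique enumeration, or by a quasi-polynomial search over small subsets. Under $(\varepsilon,\delta)$-DP with a small relative error, they can be found from the data in polynomial time. Removing that relative error, and making the dependence on $\gamma$ polynomial, remain open.
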